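\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Giving up as Reweighting:\\ A Short Proof of Robustness for $\alpha$-loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the Long-Servedio dataset, label noise can reduce a linear classifier trained with a convex loss to the accuracy of a fair coin. The main theorem of Sypherd et al.\ (2023) asserts that the margin-based $\alpha$-loss has a perfectly accurate optimum there for every finite $\alpha>1$. We give a short, self-contained proof based on one observation: after rescaling, increasing $\alpha$ multiplies the derivative of the noisy loss by a weight that decreases with the size of the margin. The argument covers both the convex and the non-convex half of the theorem, and it applies to every global minimizer. One clause of the original statement needs correction. The second coordinate can be taken to be zero under the weak notion of optimum used in the original proof, a case we settle in two lines. At a true minimizer it is never zero, but it is exponentially small in $\alpha$.
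\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Linear classifiers are cheap to train and easy to inspect, but a few flipped labels can ruin them. \citet{LS10} showed this with four examples in the plane: for any convex potential and any noise rate $0<p<1/2$, the data margin $\gamma$ can be chosen so that the minimizer of the noisy risk misclassifies half of the clean sample. The margin-based $\alpha$-loss is convex for $\alpha\le1$ and bounded for $\alpha>1$, so it is a natural family in which to look for a way out.

Theorem~1 of \citet{SSNBS23} makes the following assertion. Given $p$ and $\hat\alpha\le1$, there is a $\gamma\in(0,1/6)$ at which the $\hat\alpha$-optimum has accuracy $1/2$, whereas each $\alpha\in(1,\infty)$ has a perfectly accurate optimum $(\theta_1,\theta_2)$ with $\theta_1=\mathcal O(\alpha\gamma^{-1}\log(p^{-1}-1))$ and $\theta_2=0$. Their proof imports the first half from \citet{LS10}. For the second half, it uses a six-part lemma on the derivative of the noisy loss to find a point where the \emph{sum} of the two partial derivatives of the risk vanishes. That point is not stationary. In fact no stationary point has $\theta_2=0$ (Proposition~\ref{prop:second}), so this clause is false if ``optimum'' has its usual meaning.

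This note contributes the following.
\begin{enumerate}
\item We prove the theorem for global minimizers, for all $p$, $\hat\alpha$ and $\alpha$ in the original ranges, omitting only the false clause (Theorem~\ref{thm:main}(a,b)). Both halves come from one comparison with the logistic loss, and no external result is needed.
\item With ``optimum'' understood as in the original proof, we obtain the clause $\theta_2=0$ too, for every $\gamma$, by checking two signs (Theorem~\ref{thm:main}(c)).
\item Separately from the proof, we bound $\theta_2$ at a true minimizer and show how much freedom there is in the choice of $\gamma$ (Propositions~\ref{prop:second} and~\ref{prop:margin}).
\end{enumerate}

\subsection{Related Work}

\textbf{Convex Losses under Label Noise}
The dataset, the analysis through first-order equations, and the selection of $\gamma$ by continuity are due to \citet{LS10}. \citet{MNW23} extend their negative result to asymmetric proper losses and trace it to the linear model class.

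\medskip\noindent\textbf{$\alpha$-loss}
The loss is studied in detail by \citet{SDCDKS22}. The closest work to ours is \citet{SSNBS23}, whose argument is the only earlier one we know for this theorem. They locate the sign change of the derivative of the noisy loss, and they observe numerically that the optimum can lie very near the point called $\theta^\circ$ below. Our proof of Theorem~\ref{thm:main}(c) is a shortening of their continuity argument. The comparison between different values of $\alpha$ is what we add.

\medskip\noindent\textbf{Bounded Losses and Reweighting}
Symmetric losses, including the case $\alpha=\infty$, tolerate uniform label noise \citep{GMS15}. \citet{ZS18} give approximate versions of this guarantee for the generalized cross entropy, which is $\alpha$-loss with $\alpha>1$; Proposition~\ref{prop:margin}(i) is in the same spirit. Viewing a robust fit as a reweighted convex fit is the classical idea behind iteratively reweighted least squares \citep{HW77}.

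\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Margin-Based $\alpha$-loss}

Write $\sigma(z)=1/(1+e^{-z})$.

\begin{definition}[\citealp{SDCDKS22}]
For $\alpha\in(0,\infty)$, the margin-based $\alpha$-loss is
\[
\tilde l^\alpha(z)=\frac{\alpha}{\alpha-1}\bigl(1-\sigma(z)^{1-1/\alpha}\bigr)\quad(\alpha\neq1),
\qquad \tilde l^1(z)=-\log\sigma(z).
\]
\end{definition}

Fix a noise rate $0<p<1/2$, and put $N=p^{-1}-1>1$ and $L=\log N>0$. We measure margins in units of $\alpha$. Up to the factor $p$, the expected noisy loss of an example with margin $\alpha s$ is
\[
f_\alpha(s)=N\,\tilde l^\alpha(\alpha s)+\tilde l^\alpha(-\alpha s).
\]
From $(\tilde l^\alpha)'(z)=-\sigma(z)^{1-1/\alpha}\sigma(-z)$ and $\sigma(z)=e^{z/2}/(2\cosh(z/2))$ we get
\begin{equation}\label{eq:factor}
f_\alpha'(s)=\alpha\,(e^s-N)\,\sigma(\alpha s)^{1-1/\alpha}\sigma(-\alpha s)
=c_\alpha\,\frac{\sinh((s-L)/2)}{\cosh(\alpha s/2)^{2-1/\alpha}},
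\end{equation}
where $c_\alpha>0$ does not depend on $s$. Thus $f_\alpha'(s)$ has the sign of $s-L$ for every $\alpha$. For $\alpha\le1$, the derivative $(\tilde l^\alpha)'$ is strictly increasing, and hence so is $f_\alpha'$.

\subsection{Long-Servedio Setup}

Let $0<\gamma<1/6$. The clean sample $\mathcal S$ has four examples, all labeled $+1$: two \emph{penalizers} at $(\gamma,-\gamma)$, a \emph{puller} at $(\gamma,5\gamma)$, and a \emph{large margin} example at $(1,0)$. Under the linear classifier $\theta\in\mathbb R^2$, their rescaled margins are respectively
\[
u=\gamma(\theta_1-\theta_2)/\alpha,\qquad v=\gamma(\theta_1+5\theta_2)/\alpha,\qquad w=\theta_1/\alpha .
\]
An example is classified correctly when its margin is positive, so a zero margin counts as an error. We call $\theta$ \emph{perfect} if $u,v,w>0$. The pair $(u,v)$ is a system of linear coordinates for $\theta$, and the noisy risk is a positive multiple of
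\begin{equation}\label{eq:risk}
F_\alpha=2f_\alpha(u)+f_\alpha(v)+f_\alpha(w),\qquad\text{where}\quad 6\gamma w=5u+v .
\end{equation}
Differentiating in $u$ and $v$ shows that a point is stationary exactly when
\begin{equation}\label{eq:stat}
2f_\alpha'(u)=5f_\alpha'(v)\qquad\text{and}\qquad f_\alpha'(w)=-6\gamma f_\alpha'(v).
\end{equation}
If $v\ge L$, these equations give $u\ge L\ge w$, whereas \eqref{eq:risk} gives $w\ge L/\gamma$. So $v<L$, and by \eqref{eq:risk} and \eqref{eq:stat} every stationary point satisfies
\begin{equation}\label{eq:order}
\max(u,v)<L<w<L/\gamma .
\end{equation}

\section{ROBUSTNESS ON THE LONG-SERVEDIO DATASET}\label{sec:main}

\subsection{A Transition at $\alpha=1$}

The second equation in \eqref{eq:stat} is the condition through which \citet[Appendix~A.1]{SSNBS23} identify their optimum. Part (c) below concerns that notion, and parts (a) and (b) concern actual minimizers.

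\begin{theorem}\label{thm:main}
For every $0<p<1/2$ there is a $\gamma_*\in(0,1/6)$ such that the following hold at $\gamma=\gamma_*$.
\begin{enumerate}
\item[(a)] For every $\hat\alpha\in(0,1]$, $F_{\hat\alpha}$ has a unique minimizer, and its accuracy on $\mathcal S$ is $1/2$.
\item[(b)] For every $\alpha\in(1,\infty)$, $F_\alpha$ attains its minimum over $\mathbb R^2$. Every global minimizer is perfect and satisfies
\begin{equation}\label{eq:size}
\alpha\log(p^{-1}-1)<\theta_1<\alpha\gamma^{-1}\log(p^{-1}-1).
\end{equation}
\item[(c)] For every $\alpha\in(1,\infty)$, the second equation in \eqref{eq:stat} has a perfect solution with $\theta_2=0$ that satisfies \eqref{eq:size}. The minimum of $F_\alpha$ on the line $\theta_2=0$ is also attained at a perfect point satisfying \eqref{eq:size}.
\end{enumerate}
Part (c) holds for all $\gamma\in(0,1/6)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We choose $\gamma_*$ so that the logistic optimum puts the penalizers on the decision boundary. By \eqref{eq:factor}, raising $\alpha$ shifts weight toward the examples nearest that boundary, which moves the penalizers to the correct side. Lowering $\alpha$ moves them strictly to the wrong side.

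\subsection{Sharpness of the Statement}

Neither result in this subsection is needed for Theorem~\ref{thm:main}. The first shows that $\theta_2=0$ cannot be added to part (b), and gives a substitute. Let $\theta^\circ=(\alpha L/\gamma,0)$.

\begin{prop}\label{prop:second}
Let $0<\gamma<1/6$ and $\alpha>1$. No stationary point of $F_\alpha$ has $\theta_2=0$. Every perfect stationary point has $\theta_2>0$ and
\[
\|\theta-\theta^\circ\|_1\le 2\alpha\gamma^{-2}N^{-5(\alpha-1)/6}.
\]
\end{prop}

The second concerns other data margins.

\begin{prop}\label{prop:margin}
Let $0<\gamma<1/6$.
\begin{enumerate}
\item[(i)] If $\alpha\ge1/\log_2(2-2p)$, the conclusion of Theorem~\ref{thm:main}(b) holds for every $\gamma$.
\item[(ii)] If the minimizer of $F_1$ has $u<0$, then $F_\alpha$ has no perfect stationary point for $\alpha$ sufficiently close to $1$.
\item[(iii)] If $\gamma<\gamma_*$, the minimizer of $F_{\hat\alpha}$ has $u<0$ for all $\hat\alpha\le1$. Given $\alpha_0>1$, the conclusion of Theorem~\ref{thm:main}(b) holds for all $\alpha\ge\alpha_0$ once $\gamma$ is close enough to $\gamma_*$.
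\end{enumerate}
\end{prop}

The proofs are in Appendices~\ref{app:second} and~\ref{app:margin}. Theorem~\ref{thm:main}(a) uses the convention on zero margins only at $\hat\alpha=1$. By (ii), this tie is unavoidable if one $\gamma$ is to serve all $\alpha>1$. In particular, part (b) does not hold at every $\gamma$ that defeats a convex loss. By (iii), the tie disappears when $\alpha$ is bounded away from $1$.

The simulation of \citet{SSNBS23} with $p=1/3$, $\gamma=1/20$ and $\alpha=3$ is covered by (i), where the threshold is about $2.41$. The optimum they report agrees with $\theta^\circ\approx(41.59,0)$.

\section{CONCLUSION}

The failure of $\alpha\le1$ and the success of $\alpha>1$ on the Long-Servedio dataset both come from the factorization \eqref{eq:factor}. It lets us compare a non-convex problem with a convex one whose solution we have placed on the decision boundary. Like the original theorem, our results concern optima of the risk and make no claim about the convergence of a boosting algorithm.

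\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We proceed in four steps.
\begin{enumerate}
\item Two signs give part (c).
\item Comparison with $\theta^\circ$ shows that minimizers exist.
\item Comparison with the logistic loss decides the sign of $u$, and gives part (a).
\item A minimizer cannot sacrifice the puller, which completes part (b).
\end{enumerate}
We write $f=f_\alpha$ when $\alpha$ is fixed.

\paragraph{Step 1: the line $\theta_2=0$.}
Here $u=v=\gamma w$. For any $c>0$, the function $f'(w)+cf'(\gamma w)$ is negative for $w\le L$ and positive for $w\ge L/\gamma$. Taking $c=6\gamma$ gives the first claim of (c), and taking $c=3\gamma$, for which the function is $dF_\alpha/dw$, gives the second.

\paragraph{Step 2: existence.}
Let $\alpha>0$, and suppose that $F_\alpha(\theta)\le F_\alpha(\theta^\circ)=3f(L)+f(L/\gamma)$. Each of the four examples contributes at least $f(L)$, so
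\begin{equation}\label{eq:level}
f(s)\le f(L/\gamma)\qquad\text{for each } s\in\{u,v,w\}.
\end{equation}
Since $N>1$ and $\tilde l^\alpha$ is decreasing, $f(s)\ge f(|s|)$, and so \eqref{eq:level} forces $|s|\le L/\gamma$. This sublevel set of $F_\alpha$ is therefore compact, and a global minimizer exists. Every minimizer satisfies \eqref{eq:level} and \eqref{eq:order}, and hence \eqref{eq:size}. For $\alpha\le1$ it is the only stationary point, by strict convexity.

\paragraph{Step 3: the penalizers.}
The following comparison holds at any fixed $\gamma$.

\begin{lemma}\label{lem:compare}
Let $0<a\le1\le b$ with $a<b$. If the stationary point $(\bar u,\bar v,\bar w)$ of $F_a$ has $\bar u\ge0$, then every stationary point $(u,v,w)$ of $F_b$ has $u>0$.
\end{lemma}

\begin{proof}
Let $g=f_a'$, which is strictly increasing. By \eqref{eq:factor}, $f_b'=rg$ with $r$ positive and even, and for $s>0$,
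\[
(\log r)'(s)=(a-\tfrac12)\tanh\tfrac{as}2-(b-\tfrac12)\tanh\tfrac{bs}2
\le\tfrac12\bigl(\tanh\tfrac{as}2-\tanh\tfrac{bs}2\bigr)<0 .
\]
Suppose $u\le0$. Then $v=6\gamma w+5|u|$, so \eqref{eq:order} gives $|u|<v<L<w$. Hence $r(u)>r(v)>r(w)$, and $g(u),g(v)<0$. The first equation in \eqref{eq:stat}, used for $b$ and then for $a$, yields
\[
5g(v)=2g(u)\frac{r(u)}{r(v)}<2g(u)\le2g(\bar u)=5g(\bar v),
\]
so $v<\bar v$. The second equation then yields
\[
g(w)=-6\gamma g(v)\frac{r(v)}{r(w)}>-6\gamma g(v)>-6\gamma g(\bar v)=g(\bar w),
\]
so $w>\bar w$. This contradicts $6\gamma w=5u+v<5\bar u+\bar v=6\gamma\bar w$.
\end{proof}

We now choose $\gamma_*$. We have $f_1'(s)=(e^s-N)/(e^s+1)$. Let $v_*\in(0,L)$ solve $5f_1'(v_*)=2f_1'(0)$. The continuous function
\[
\psi(\gamma)=f_1'\Bigl(\frac{v_*}{6\gamma}\Bigr)+6\gamma f_1'(v_*)
\]
decreases strictly from $\psi(0^+)=1$ to $\psi(1/6)=2f_1'(v_*)<0$. Let $\gamma_*$ be its zero. At $\gamma=\gamma_*$, the point $(u,v)=(0,v_*)$ solves \eqref{eq:stat} for $\alpha=1$, so the logistic minimizer has $u=0$.

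Apply Lemma~\ref{lem:compare} on each side of $1$. With $(a,b)=(\hat\alpha,1)$, its contrapositive shows that the minimizer has $u<0$ for every $\hat\alpha<1$. Thus for all $\hat\alpha\le1$ we have $u\le0$, $w>0$ and $v=6\gamma w-5u>0$, which proves (a). With $(a,b)=(1,\alpha)$, the lemma shows that every minimizer has $u>0$ when $\alpha>1$.

\paragraph{Step 4: the puller.}
Let $\alpha>1$ and $\beta=1-1/\alpha$, so that $f(L/\gamma)<f(+\infty)=1/\beta$. We show, for any $\gamma$, that a global minimizer with $u>0$ has $v>0$.

Suppose $v\le0$. Then $|v|=5u-6\gamma w<5L<5(N-1)$. By \eqref{eq:factor}, $|f'|$ decreases on $[0,L]$ and $|f'(0)|\le\alpha(N-1)/2$. Using \eqref{eq:factor} and \eqref{eq:stat},
\[
\frac{|f'(0)|}{\cosh^2(\alpha v/2)}\le|f'(v)|=\tfrac25|f'(u)|\le\tfrac25|f'(0)|\le\tfrac15\alpha(N-1).
\]
As $\cosh^2(1)<5/2$, this forces $\alpha|v|>2$. Hence $t:=e^{\alpha v}<1/5$ and $t/\alpha<|v|/10<(N-1)/2$. The definition of $f$ and the first form of \eqref{eq:factor} read
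\[
N+1-\beta f(v)=\frac{Nt^\beta+1}{(1+t)^\beta},\qquad
\frac{|f'(v)|}{\alpha}=\frac{Nt^\beta-t}{(1+t)^{1+\beta}} .
\]
Combining them, and using $(1+t)^{1/\alpha}\le1+t/\alpha$, we obtain
\[
N+1-\beta f(v)=(1+t)\frac{|f'(v)|}{\alpha}+(1+t)^{1/\alpha}
\le\tfrac25(N-1)+1+\tfrac12(N-1)<N .
\]
So $f(v)>1/\beta>f(L/\gamma)$, contradicting \eqref{eq:level}. This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:second}}\label{app:second}

If a stationary point had $\theta_2=0$, then $u=v$, and \eqref{eq:stat} would give $f'(v)=0$. This contradicts \eqref{eq:order}.

At a perfect stationary point, $u,v\in(0,L)$ and $|f'(u)|>|f'(v)|$. Since $|f'|$ decreases on $[0,L]$, we get $u<v$, that is, $\theta_2>0$. It follows from \eqref{eq:risk} that $u<\gamma w$, so $w-u>5L/6$. Substituting \eqref{eq:factor} into $f'(w)=-\frac{12}5\gamma f'(u)$ gives
\begin{align*}
\gamma(L-u)\le\frac{12\gamma}5\sinh\frac{L-u}2
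&=\sinh\frac{w-L}2\left(\frac{\cosh(\alpha u/2)}{\cosh(\alpha w/2)}\right)^{2-1/\alpha}\\
&\le\tfrac12e^{(w-u)/2}\cdot4e^{-(\alpha-1/2)(w-u)}\le2N^{-5(\alpha-1)/6}.
\end{align*}
Finally, $\|\theta-\theta^\circ\|_1=\alpha L/\gamma-\theta_1+\theta_2=\alpha(L-u)/\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

(i) The hypothesis implies $\alpha>1$ and $\beta f(0)=(1-2^{-\beta})/p\ge1$, where $\beta=1-1/\alpha$. Hence $f(s)\ge1/\beta>f(L/\gamma)$ for all $s\le0$. By \eqref{eq:level}, every margin of a minimizer is positive.

\medskip\noindent
(ii) By \eqref{eq:risk} and \eqref{eq:order}, all stationary points have $|u|,|v|<5L$, and the equations \eqref{eq:stat} are continuous in $(\alpha,\gamma,u,v)$. Perfect stationary points along a sequence $\alpha_n\to1$ would therefore accumulate at a stationary point of $F_1$ with $u\ge0$. The only stationary point of $F_1$ has $u<0$.

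\medskip\noindent
(iii) Let $\gamma<\gamma_*$. If the minimizer of $F_1$ had $u\ge0$, then $v\ge v_*$ and $w\ge v_*/(6\gamma)$, so that $0=f_1'(w)+6\gamma f_1'(v)\ge\psi(\gamma)>0$. Thus $u<0$ for $\hat\alpha=1$, and by Lemma~\ref{lem:compare} also for $\hat\alpha<1$.

Suppose the last claim failed along $\gamma_n\to\gamma_*$ and $\alpha_n\ge\alpha_0$. The $\alpha_n$ are bounded by (i), and the imperfect minimizers have $u_n\le0$ by Step~4. As in (ii), a subsequence converges to a stationary point with $u\le0$, at $\gamma=\gamma_*$ and some $\alpha\ge\alpha_0>1$. This contradicts Lemma~\ref{lem:compare}. \qed

\end{document}
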